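# One frozen metric for all supports: sharp exponents for variable metric hard thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VMEPIHT method for $\ell_0$ minimization follows each hard thresholding step by a line search, in a direction obtained from a principal submatrix of a positive definite matrix $H$. We ask how much a single $H$, fixed before the support is known, can help on all supports at once. For least squares with normalized columns, we prove that it can at best reduce the worst condition number over sparse supports to the order of its cube root. The cube root is attained by a regularized inverse $(A^TA+tI)^{-1}$, on matrices for which diagonal scaling gains nothing and the exact inverse is polynomially worse. If supports of every size are allowed, the sharp limit is the square root of the best diagonally scaled condition number. The whole iteration, including the thresholding step, can be insensitive to the smallest eigenvalue. Under a step size assumption, the sharp exponent for its one-step rate in terms of the remaining spectrum is $2/5$. All constants are absolute.

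## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n} f(x)+\lambda\|x\|_0,\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1}
$$
where the columns of $A\in\mathbb R^{p\times n}$ have unit norm. Put $G=A^TA$, and write $G_S$ for its principal submatrix on an index set $S$.

The proximal iterative hard thresholding (PIHT) method [2] settles on a support $S$ after finitely many steps and then acts as gradient descent with Hessian $G_S$. The VMEPIHT method of Zhang and Zhang [1] adds an extrapolation step preconditioned by $H_S$, where $H$ approximates an inverse Hessian on the whole space. They propose secant pairs for the regularized matrix $G+tI$ [1, Remark 2], and freezing $H$ at a chosen iteration [1, Remark 4]. That iteration may come before the support settles. This raises a question: *how good can one matrix $H$ be on all the supports that might occur?*

Let $\kappa(\cdot)$ denote the ratio of the largest to the smallest eigenvalue. The worst rate of the extrapolation step over supports of size at most $s$ is determined by
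$$
\kappa_s(H)=\max_{1\le |S|\le s}\kappa(H_SG_S).
$$
We write $\kappa_s=\kappa_s(I)$, and $\kappa^*=\inf_D\kappa(DG)$ for the infimum over positive diagonal matrices. Restriction does not commute with inversion, so $G^{-1}$ need not be a good choice of $H$. Three lines of earlier work bear on the question.

The first is preconditioning on faces. Restricting a metric to the free variables goes back at least to Bertsekas [3]. The closest work to ours is by Kružík and Horák [4], who compute a preconditioner once and restrict it to each free set. For the exact inverse they prove the sharp bound $\kappa_n(G^{-1})\le(\kappa_n+1)^2/(4\kappa_n)$, which guarantees a gain of about a factor of four.

The second is diagonal scaling, which does commute with restriction. Van der Sluis [5] showed that normalizing the columns is optimal up to a factor depending on the dimension. Jambulapati, Li, Musco, Sidford and Tian [6] proved the dimension-free bound $\kappa(G)\le(\kappa^*)^2$ and showed that its exponent is sharp. Thus a diagonal metric can at best take a square root.

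The third is the theory of unconditional bases. Averaging over signs shows that normalized unconditional bases of Hilbert space are Riesz bases [7]; see [8] for quantitative versions. Tselishchev [9] proved that, after rescaling, the Bessel bounds are linear in the unconditional constant. In our notation these arguments need a bound on $\lambda_{\max}(H_SG_S)$ that is uniform in $S$. A line search chooses a separate scale on each support, and we show that this changes the exponents.

Table 1 compares the results. There $1-\gamma_s(H)$ is the worst one-step contraction factor of the whole VMEPIHT iteration, and
$$
\hat\kappa_s=\max_{2\le|S|\le s}\lambda_{\max}(G_S)/\lambda_2(G_S),
$$
where $\lambda_2$ is the second smallest eigenvalue.

| Step | Metric $H$ | Bound | Reference |
|---|---|---|---|
| extrapolation | $G^{-1}$ | $\kappa_n(H)\le(\kappa_n+1)^2/(4\kappa_n)$ | [4] |
| extrapolation | diagonal | $\kappa_n(H)\ge\kappa_n^{1/2}$ | [6] |
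| extrapolation | arbitrary | $\kappa_s(H)\ge c\,\kappa_s^{1/3}$ | Theorem 3.3 |
| extrapolation | arbitrary | $\kappa_n(H)\ge c\,(\kappa^*)^{1/2}$ | Theorem 3.4 |
| whole iteration | arbitrary | $1/\gamma_s(H)\ge c\,\hat\kappa_s^{2/5}$ | Theorem 3.6 |

*Table 1. Bounds for a frozen metric; $c>0$ is an absolute constant.*

Section 2 describes the method. Section 3 proves the three new bounds, and Section 4 shows that each exponent is sharp.

## 2. Algorithm

### 2.1. Preliminaries

Let $P_S$ be the coordinate projection onto $S$. Matrix norms are spectral unless stated otherwise. For $H\succ0$ and $G_S\succ0$, let $m(S)$ and $M(S)$ be the smallest and largest eigenvalues of $H_SG_S$. Then
$$
m(S)G_S^{-1}\preceq H_S\preceq M(S)G_S^{-1}. \tag{2}
$$
We also put $\phi(S)=\|G^{1/2}P_SH^{1/2}\|$.

**Lemma 2.1.** *Let $\emptyset\ne S\subseteq T$ and $G_T\succ0$. Then*

1. *$M(S)=\phi(S)^2$;*
2. *$m(S)\le\lambda_{\max}(H_S)\lambda_{\min}(G_S)$, and $m(S)\le H_{ii}G_{ii}$ for $i\in S$;*
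3. *if $|S|>|T|/2$, then $m(S)\le M(T)$.*

*Proof.* 1. The matrices $H^{1/2}P_SGP_SH^{1/2}$ and $H_SG_S$ have the same nonzero eigenvalues.

2. Compare largest eigenvalues and diagonal entries in (2), and use $(G_S^{-1})_{ii}\ge1/G_{ii}$.

3. Since $|T\setminus S|<|S|$, there is a nonzero $x\in\mathbb R^T$ such that both $x$ and $y=G_Tx$ are supported in $S$. Then $y_S^TG_S^{-1}y_S=y^TG_T^{-1}y=x^Ty>0$. Applying (2) to $S$ and $T$ gives $m(S)x^Ty\le y^TH_Ty\le M(T)x^Ty$. ∎

**Lemma 2.2** (Kantorovich; see [11, 12]). *For $Y\succ0$,*
$$
\max_{z\ne0}\min_\alpha\frac{\|z-\alpha Yz\|^2}{\|z\|^2}=\Big(\frac{\kappa(Y)-1}{\kappa(Y)+1}\Big)^2 .
$$
*From a suitable initial vector, repeated steps of this kind attain the factor every time.*

### 2.2. VMEPIHT with a frozen metric

Let $L\ge\lambda_{\max}(G)$, $\mu>0$ and $\bar L=L+\mu$. The following is assumed throughout.

**Assumption A.**

1. $G_{ii}=1$ for all $i$.
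2. $3\le s\le n$, and $G_S\succ0$ whenever $1\le|S|\le s$.

We combine the frozen metric of [1, Remark 4] with the exact step length used for least squares in [1, Section 3.1].

---

**VMEPIHT with frozen metric $H\succ0$.** Choose $y_0$. For $k=0,1,\dots$:

1. Obtain $x_k$ by hard thresholding $y_k-\nabla f(y_k)/\bar L$ at level $\sqrt{2\lambda/\bar L}$, and let $S_k$ be its support.
2. Set $y_{k+1}=x_k-\alpha_kP_{S_k}HP_{S_k}\nabla f(x_k)$, where $\alpha_k$ minimizes $f(y_{k+1})$.

---

By [1, Lemma 3.2] and its proof, $x_k$ and $y_k$ eventually have a fixed common support $S$. Suppose $1\le|S|\le s$, and let $x^*$ minimize $f$ among vectors supported in $S$. Let $e,z,e^+$ be the images of $y_k-x^*$, $x_k-x^*$, $y_{k+1}-x^*$ under $G_S^{1/2}$. Their squared norms are twice the corresponding errors in $f$. With
$$
X=G_S/\bar L,\qquad Y=G_S^{1/2}H_SG_S^{1/2}/M(S),
$$
the iteration gives
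$$
z=(I-X)e,\qquad \|e^+\|^2=\|z\|^2-\frac{(z^TYz)^2}{\|Yz\|^2}. \tag{3}
$$
Define
$$
\gamma(S)=\inf_{e\ne0}\big(1-\|e^+\|^2/\|e\|^2\big),\qquad \gamma_s(H)=\min_{1\le|S|\le s}\gamma(S).
$$
By Lemma 2.2, the worst relative decrease of the extrapolation step alone lies between $1/\kappa_s(H)$ and $4/\kappa_s(H)$. In particular, $\gamma_s(H)\ge1/\kappa_s(H)$.

**Remark 1.** Every support and every direction of $e$ occurs in an instance of (1). Take $x^*$ with support $S$, put $b=Ax^*$, choose the threshold below $\min_{i\in S}|x_i^*|$, and start at a point supported in $S$ and close to $x^*$.

## 3. Convergence rates

Fix a nonempty $T$ with $|T|\le s$. Put
$$
\Phi=\max_\Sigma\|G^{1/2}\Sigma H^{1/2}\|,
$$
where $\Sigma$ ranges over diagonal matrices with entries $\pm1$ on $T$ and $0$ elsewhere. Let $h=\min_{i\in T}H_{ii}$, attained at $i_0$. We begin with two lemmas. The first item below is the classical sign averaging argument [7, 8].

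**Lemma 3.1.**

1. *$\lambda_{\max}(H_T)\le\Phi^2$ and $h\,\lambda_{\max}(G_T)\le\Phi^2$.*
2. *$\Phi^2\le9\max\{M(S): i_0\in S\subseteq T\}$.*

*Proof.* 1. For independent uniform signs, $\mathbb E\,\Sigma G\Sigma=P_T$ and $\mathbb E\,\Sigma H\Sigma\succeq hP_T$. Take expectations in
$$
H^{1/2}\Sigma G\Sigma H^{1/2}\preceq\Phi^2I,\qquad G^{1/2}\Sigma H\Sigma G^{1/2}\preceq\Phi^2I .
$$

2. Up to sign, $\Sigma=P_S-P_{S'}$, where $S,S'$ partition $T$ and $i_0\in S$. Hence $\Sigma=P_S-P_{S'\cup\{i_0\}}+P_{\{i_0\}}$. All three sets contain $i_0$, so the triangle inequality and Lemma 2.1(1) give the claim. ∎

The next lemma converts bounds on separate supports into bounds with a common scale.

**Lemma 3.2.** *Let $K=\kappa_s(H)$ and $3\le|T|\le s$. Then $\Phi^2\le9Kh$ and $\Phi^2\le16K\,M(T)$.*

*Proof.* If $i_0\in S\subseteq T$, then $M(S)\le Km(S)\le Kh$ by Lemma 2.1(2). Lemma 3.1(2) gives the first bound.

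By Lemma 2.1(3), $\phi(S)\le\sqrt{KM(T)}$ whenever $S\subseteq T$ and $|S|>|T|/2$. Write $\Sigma=\pm(P_S-P_{S'})$ with $|S|\ge|S'|$. If $|S|>|S'|$, then $\pm\Sigma=2P_S-P_T$, and so $\|G^{1/2}\Sigma H^{1/2}\|\le3\sqrt{KM(T)}$. Otherwise $|S|=|S'|=q\ge2$, and
$$
(q-1)(P_S-P_{S'})=\sum_{i\in S'}P_{S\cup\{i\}}-\sum_{i\in S}P_{S'\cup\{i\}}.
$$
Each set on the right has more than $|T|/2$ elements. The norm is therefore at most $\frac{2q}{q-1}\sqrt{KM(T)}\le4\sqrt{KM(T)}$. ∎

### 3.1. Rate of the extrapolation step

**Theorem 3.3.** *Let $H\succ0$ and $K=\kappa_s(H)$. Then*

1. *for $1\le|T|\le s$, the spectrum of $G_T$ lies in $[\,1/(16K^2),\ 9K\,]$;*
2. *$\kappa_s\le144\,\kappa_s(H)^3$.*

*Proof.* By interlacing we may assume $|T|\ge3$. Lemmas 3.1 and 3.2 give $\lambda_{\max}(G_T)\le\Phi^2/h\le9K$. Together with Lemma 2.1(2), they also give
$$
\lambda_{\min}(G_T)\ge\frac{m(T)}{\lambda_{\max}(H_T)}\ge\frac{m(T)}{16K\,M(T)}\ge\frac1{16K^2}. \tag{4}
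$$
The second statement follows. ∎

**Remark 2.** A gain beyond the square root requires two things.

First, the metric must be inexact on the worst support. If $|T|\ge3$ and $H_T=G_T^{-1}$, then (4) gives $\kappa(G_T)\le144K^2$.

Second, the step length must depend on the support. A common step length is governed by $\bar K=\max_SM(S)/\min_Sm(S)$. Since $\Phi^2\le4\max_SM(S)$ and $h=m(\{i_0\})$, the same proof gives $\kappa_s\le16\bar K^2$.

The hypothesis $s\ge3$ cannot be dropped: for $n=s=2$ we always have $\kappa_2(G^{-1})=1$.

When every support is allowed, we can compare $H$ with the best diagonal metric. Inequality (5) below is a finite-dimensional form of Tselishchev's theorem [9], with the Gaussian improvement that he points out. It is also closely related to the matrix cube theorem [10]. We include a short proof.

**Theorem 3.4.** *Let $s=n$ and $H\succ0$. Then*
$$
\kappa^*\le4\pi^2\,\kappa_n(H)\,\kappa(HG)\le4\pi^2\,\kappa_n(H)^2 .
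$$

*Proof.* Take $T=\{1,\dots,n\}$. For $D=\operatorname{diag}(d_i)\succ0$, put $\Psi(D)=\lambda_{\max}(DG)+\lambda_{\max}(D^{-1}H)$. We claim that
$$
\inf_D\Psi(D)\le\pi\Phi. \tag{5}
$$
We have $\Psi(D)=\max\sum_i(a_id_i+b_i/d_i)$, where
$$
a_i=(G^{1/2}W_1G^{1/2})_{ii},\qquad b_i=(H^{1/2}W_2H^{1/2})_{ii},
$$
and the maximum is over $W_1,W_2\succeq0$ of trace one. The sum is convex in $d$ and linear in $(W_1,W_2)$, which ranges over a compact convex set. The minimax theorem gives $\inf_D\Psi=2\max\sum_i\sqrt{a_ib_i}$.

Let $\xi,\eta$ be independent centered Gaussian vectors with covariances $W_1,W_2$. Then
$$
\frac2\pi\sum_i\sqrt{a_ib_i}=\mathbb E\sum_i|(G^{1/2}\xi)_i|\,|(H^{1/2}\eta)_i|\le\Phi\,\mathbb E\|\xi\|\,\mathbb E\|\eta\|\le\Phi ,
$$
which proves (5).

Since $H\preceq\lambda_{\max}(D^{-1}H)D$, we have $m(T)\le\lambda_{\max}(D^{-1}H)\lambda_{\min}(DG)$. Hence $\kappa(DG)\le\Psi(D)^2/(4m(T))$. Now apply (5) and the second bound of Lemma 3.2. ∎

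In particular, over all supports the exact inverse never beats the best diagonal metric by more than a factor $4\pi^2$.

### 3.2. Rate of the whole iteration

The thresholding step can remove errors that the extrapolation step handles badly, so the whole iteration needs a separate analysis. In this subsection we add one assumption.

**Assumption B.** $\bar L\ge2\lambda_{\max}(G_S)$ whenever $1\le|S|\le s$.

This holds if $\mu\ge L$. Since $L\ge n/p$, it also holds for every $\mu>0$ if the eigenvalues of these submatrices are at most $n/(2p)$.

The guaranteed decrease in the proof of [1, Theorem 3.4] deteriorates in proportion to $\kappa(H)$. The next lemma determines the worst-case decrease up to an absolute factor.

**Lemma 3.5.** *For $1\le|S|\le s$, let $\theta(S)=\lambda_{\min}\big((I/\bar L+H_S/M(S))\,G_S\big)$. Then*
$$
\theta(S)/2\le\gamma(S)\le30\,\theta(S).
$$

*Proof.* In the notation of (3), $\theta:=\theta(S)=\lambda_{\min}(X+Y)$, $0\prec X\preceq I/2$ and $\|Y\|=1$. Put $a=z^TXz$ and $b=z^TYz$. Since $1+2t\le(1-t)^{-2}\le1+6t$ on $[0,1/2]$,
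$$
\|z\|^2+2a\le\|e\|^2\le\|z\|^2+6a .
$$

For the lower bound, normalize $\|z\|=1$. Then $\|e\|^2\ge1+2a\ge1/(1-a)$. Also $\|Yz\|^2\le b$, so $\|e^+\|^2\le1-b$. Hence
$$
\|e^+\|^2/\|e\|^2\le(1-a)(1-b)\le1-\max\{a,b\}\le1-\theta/2 .
$$

For the upper bound, choose unit vectors $z_0,w$ with $(X+Y)z_0=\theta z_0$, $Yw=w$ and $z_0^Tw\ge0$. Let $z=z_0+\sqrt\theta\,w$ and $e=(I-X)^{-1}z$. Then $\|e\|\ge\|z\|\ge1$ and $\|Yz\|\ge w^Tz\ge\sqrt\theta$. The triangle inequality in the norms of $Y$ and $X+Y$ gives $b\le4\theta$ and $a+b\le(1+\sqrt{3/2})^2\theta\le5\theta$. Therefore
$$
\|e\|^2-\|e^+\|^2\le6a+b^2/\theta\le6a+4b\le30\theta .\qquad∎
$$

**Theorem 3.6.** *Let $H\succ0$, $\gamma=\gamma_s(H)$ and $2\le|T|\le s$. Under Assumptions A and B,*

1. *$\lambda_{\max}(G_T)\le540/\gamma$;*
2. *$\lambda_2(G_T)\ge\gamma^{3/2}/60000$.*

*Consequently $\gamma_s(H)\le1100\,\hat\kappa_s^{-2/5}$.*

*Proof.* Put $\theta=\gamma/30<1$. By Lemma 3.5, $\theta(S)\ge\theta$ for every nonempty $S\subseteq T$. Let $\beta=\lambda_{\max}(H_T)$. Lemma 2.1(2), applied to the metric $I/\bar L+H/M(S)$, gives
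$$
\theta\le\frac1{\bar L}+\frac h{M(S)}\quad\text{if }i_0\in S,\qquad\qquad
\theta\le\lambda_{\min}(G_S)\Big(1+\frac\beta{M(S)}\Big). \tag{6}
$$
The second inequality uses $\bar L\ge1$.

1. If $\bar L\le2/\theta$, then $\lambda_{\max}(G_T)\le2/\theta$. Otherwise (6) gives $M(S)\le2h/\theta$ whenever $i_0\in S\subseteq T$. Lemma 3.1 then gives $\lambda_{\max}(G_T)\le18/\theta$.

2. The idea is to delete coordinates on which some vector in the span of the two lowest eigenvectors nearly vanishes. This keeps $\lambda_{\min}(G_S)$ small but forces $M(S)$ to be large on average.

Let $u,v$ be orthonormal eigenvectors for the two smallest eigenvalues of $G_T$, and write $\lambda_2=\lambda_2(G_T)$. For $i\in T$, write
$$
(u_i,v_i)=\rho_i(\cos\psi_i,\sin\psi_i),\qquad \rho_i\in\mathbb R,\quad \psi_i\in[0,\pi).
$$
Split $[0,\pi)$ into $J=\lceil12/\sqrt\theta\,\rceil$ equal intervals with midpoints $\omega_j$. Let $R_j$ be the set of indices whose angles lie in the $j$th interval. Put
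$$
x^j=-u\sin\omega_j+v\cos\omega_j,\qquad w_j=\|P_{R_j}x^j\|^2 .
$$
Each $x^j$ is a unit vector with $(x^j)^TG_Tx^j\le\lambda_2$. Since $x_i^j=\rho_i\sin(\psi_i-\omega_j)$ and $\sum_i\rho_i^2=2$,
$$
\sum_jw_j\le2\big(\pi/(2J)\big)^2\le5/J^2\le1/2 . \tag{7}
$$

Fix $j$, and take independent uniform signs $\sigma_i$ for $i\in R_j$. Form $S$ by deleting from $T$ the indices with $\sigma_i=-1$. Form $\tilde x$ from $x^j$ by multiplying its $i$th entry by $1+\sigma_i$ for $i\in R_j$. Then $\tilde x$ is supported in $S$ and $\|\tilde x\|^2\ge1-w_j\ge1/2$. In particular, $S\ne\emptyset$. Because $G$ has unit diagonal, $\mathbb E\,\tilde x^TG_T\tilde x\le\lambda_2+w_j$. Thus
$$
\mathbb E\,\lambda_{\min}(G_S)\le2(\lambda_2+w_j). \tag{8}
$$

Let $g$ be a unit eigenvector of $H_T$ for $\beta$, the same for all $j$. Put $\zeta_j=\|P_{R_j}g\|^2$ and $Z=g_S^TG_Sg_S$. Since $H_T\succeq\beta gg^T$, we have $M(S)\ge\beta Z$. By (6),
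$$
\lambda_{\min}(G_S)\ge\theta Z/(1+Z).
$$
We can write $Z=\|a_0+\sum_{i\in R_j}\sigma_ia_i\|^2$ with deterministic vectors satisfying $\|a_i\|=|g_i|/2$ for $i\in R_j$. Hence $\mathbb EZ\ge\zeta_j/4$. Expanding the square, with $i,l$ ranging over $R_j\cup\{0\}$, gives
$$
\mathbb EZ^2=(\mathbb EZ)^2+2\sum_{i\ne l}(a_i^Ta_l)^2\le3(\mathbb EZ)^2 .
$$
If $\zeta_j>0$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+\mathbb EZ^2}\ge\frac{\mathbb EZ}{1+3\mathbb EZ}\ge\frac{\zeta_j}7 .
$$
With (8) we obtain $\theta\zeta_j\le14(\lambda_2+w_j)$, which is also true if $\zeta_j=0$.

Sum over $j$, using $\sum_j\zeta_j=1$ and (7):
$$
\theta\le14J\lambda_2+70/J^2\le14J\lambda_2+\theta/2 .
$$
Since $J\le13/\sqrt\theta$, it follows that $\lambda_2\ge\theta^{3/2}/364\ge\gamma^{3/2}/60000$.

Dividing the bound in 1 by the bound in 2 gives the last assertion. ∎

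## 4. Extremal examples

Multiplying $G$ or $H$ by a positive number does not change $\kappa_s(H)$. When only $\kappa_s(H)$ is involved, it therefore suffices to construct $G$ with constant diagonal. In each example we take $A=G^{1/2}$.

### 4.1. The cube root

**Theorem 4.1.** *For every integer $N\ge2$ there is a matrix $G\succ0$ with constant diagonal such that, with $s=64N^3$,*

1. *$\kappa_s=\kappa(G)=N^3$, and $\kappa_s(D)\ge N^3$ for every positive diagonal $D$;*
2. *$\kappa_s(G^{-1})\ge N^2/18$;*
3. *$\kappa_s\big((G+I/N)^{-1}\big)\le3030\,N$.*

*Proof.* Let $q=8N^3$ and $r=4q$, so that $s=2r$. The coordinates are triples $(i,j,c)$ with $i\ne j$ in $\{0,\dots,q\}$ and $c\in\{1,2,3,4\}$. The four coordinates with given $(i,j)$ form a *cell*. Let $R_j$ be the set of coordinates with first index $j$, and $C_j$ the set with second index $j$. These two sets are disjoint and have $r$ elements each. Put $T_j=R_j\cup C_j$.

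Fix mutually orthogonal $\chi^1,\chi^2,\chi^3\in\{\pm1\}^4$. Define vectors, zero where not specified, by
$$
u_j=\frac{\chi^1_c}{\sqrt r}\ \text{ on }R_j,\qquad
v_j=\frac{\chi^2_c}{\sqrt{Nr}}\ \text{ on }R_j,\qquad
v_j=\chi^3_c\sqrt{\frac{1-1/N}r}\ \text{ on }C_j .
$$
On cell $(i,j)$ only $u_i,v_i,v_j$ are nonzero, and they use different sign patterns. Hence all these vectors are orthonormal.

Let $U,V$ be the matrices with columns $u_j$ and $v_j$. Put $\Pi_+=UU^T$, $\Pi_-=VV^T$ and $\Pi_0=I-\Pi_+-\Pi_-$. Every diagonal entry of $\Pi_+$ and $\Pi_-$ equals $1/r$. Set
$$
G=N\,\Pi_++\Pi_0+N^{-2}\,\Pi_- .
$$

1. For a positive diagonal $D$,
$$
\sum_ju_j^TD^{-1}u_j=\operatorname{tr}(D^{-1})/r=\sum_jv_j^TD^{-1}v_j .
$$
So $u_j^TD^{-1}u_j\le v_j^TD^{-1}v_j$ for some $j$. Both vectors are supported in $T_j$. Evaluating the quotient $x^TGx/x^TD^{-1}x$ at them gives $\kappa(D_{T_j}G_{T_j})\ge N^3$. On the other hand, $\kappa_s\le\kappa(G)=N^3$.

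2. Let $H=G^{-1}$ and $T=T_j$. Then $\lambda_{\max}(H_T)=N^2$ and $h\le1+N^2/r\le2$. Lemmas 3.1 and 3.2, applied after normalizing $G$, give $\lambda_{\max}(H_T)\le9\kappa_s(H)h$.

3. Let $H=(G+I/N)^{-1}$. Its eigenvalues on the ranges of $\Pi_+,\Pi_0,\Pi_-$ are at most $1/N,\,1,\,N$. Split $G^{1/2}P_SH^{1/2}$ into nine blocks using these projections. Six of the blocks have norm at most one, so
$$
\phi(S)\le6+\sqrt N\big(\|\Pi_+P_S\Pi_0\|+\|\Pi_0P_S\Pi_-\|\big)+N\|\Pi_+P_S\Pi_-\| . \tag{9}
$$
We will bound $M(S)$ above and $m(S)$ below by multiples of the same function of the distance from $S$ to the nearest $T_j$.

*An arbitrary set.* Let $\tau=|S|/r$, and let $n_{ij}\le4$ count the elements of $S$ in cell $(i,j)$. The matrices $P_SU$ and $P_SV$ have Frobenius norm $\sqrt\tau$. The diagonal entries of $U^TP_SV$ have modulus at most $\min\{1,\tau\}/\sqrt N\le\sqrt{\tau/N}$. Its off-diagonal entries have modulus at most $n_{ij}/r$. Its off-diagonal part thus has Frobenius norm at most $\sqrt{4|S|}/r\le\sqrt{\tau/N}$. By (9),
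$$
\phi(S)\le6+4\sqrt{N|S|/r}. \tag{10}
$$

*The sets $T_j$.* The projection $P_{T_j}$ fixes $u_j$ and $v_j$. The vectors $P_{T_j}u_i$, $i\ne j$, have disjoint supports and squared norm $4/r$. The same holds for the vectors $P_{T_j}v_i$, $i\ne j$. Therefore the three norms in (9) are at most $2/\sqrt r$, $2/\sqrt r$ and $4/r$. Since $r\ge4N$,
$$
\phi(T_j)\le9 . \tag{11}
$$

*Upper bound for $M(S)$.* Let $1\le|S|\le s$. Choose $j$ minimizing $|T_j\setminus S|$, and put $\delta=|T_j\setminus S|/r\in[0,2]$. Since $|S|\le|T_j|$, also $|S\setminus T_j|\le\delta r$. Apply (10) and (11) to
$$
P_S=P_{T_j}-P_{T_j\setminus S}+P_{S\setminus T_j}.
$$
This gives
$$
M(S)\le\big(21+8\sqrt{N\delta}\,\big)^2\le505\,(1+N\delta). \tag{12}
$$

*Lower bound for $m(S)$.* Every entry of $v_i$ on $T_i$ has square at least $1/(Nr)$. By the choice of $j$, all diagonal entries of $I-V^TP_SV$ are at least $\delta/N$. Its $(i,l)$ entry for $i\ne l$ has modulus at most $(n_{il}+n_{li})/(r\sqrt N)$. Its off-diagonal part therefore has Frobenius norm at most
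$$
2\sqrt{4s}/(r\sqrt N)=N^{-2}.
$$
Since $G\succeq I-\Pi_-$, we obtain
$$
\lambda_{\min}(G_S)\ge1-\|P_SV\|^2\ge\delta/N-N^{-2}.
$$
Also $\lambda_{\min}(G_S)\ge N^{-2}$. Averaging these bounds with weights $1/3$ and $2/3$ gives
$$
\lambda_{\min}(G_S)\ge\ell:=\frac{1+N\delta}{3N^2},\qquad\text{where }\ell\le\frac1N .
$$
By the Schur complement formula, $H_S\succeq(G_S+I/N)^{-1}$. Hence
$$
m(S)\ge\frac\ell{\ell+1/N}\ge\frac{1+N\delta}{6N}. \tag{13}
$$
Dividing (12) by (13) completes the proof. ∎

Thus the exponent in Theorem 3.3 is sharp. It remains sharp if $\kappa_s$ is replaced by $\inf_D\kappa_s(D)$. With the metric in item 3, once any support of size at most $s$ has been identified, VMEPIHT reduces the error by a factor $\varepsilon$ in $O(\kappa_s^{1/3}\log(1/\varepsilon))$ iterations.

### 4.2. One small eigenvalue

The next example shows that the exponent in Theorem 3.4 is sharp, and that the smallest eigenvalue must be left out of Theorem 3.6.

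We first record a calculation. Let $G$ be a positive multiple of $I-(1-\varepsilon)\Pi$, where $\Pi$ is an orthogonal projection, and let $H=G^{-1}$. Then $G_S$ and $H_S$ are affine functions of $\Pi_S$. On an eigenvector of $\Pi_S$ with eigenvalue $\sigma\in[0,1]$, the product $H_SG_S$ has eigenvalue
$$
\nu(\sigma)=(1-\sigma+\sigma/\varepsilon)(1-\sigma+\varepsilon\sigma)=1+\sigma(1-\sigma)(1-\varepsilon)^2/\varepsilon . \tag{14}
$$

**Theorem 4.2.** *Let $s=n\ge3$, $0<\varepsilon<1$, $v=\mathbf 1/\sqrt n$ and $G_0=I-(1-\varepsilon)vv^T$. Let $G$ be the multiple of $G_0$ with unit diagonal. Then*

1. *$\kappa^*=1/\varepsilon$ and $\kappa_n\big((G_0+\sqrt\varepsilon I)^{-1}\big)\le\varepsilon^{-1/2}$;*
2. *if $\bar L=2\lambda_{\max}(G)$, then $\gamma_n(G^{-1})\ge1/4$.*

*Proof.* 1. For a positive diagonal $D$, the average of $u^TD^{-1}u$ over an orthonormal basis of $v^\perp$ equals $v^TD^{-1}v$. As in Theorem 4.1, this gives $\kappa(DG)\ge1/\varepsilon$, with equality for $D=I$.

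The stated metric is a multiple of $H=I+(\varepsilon^{-1/2}-1)vv^T$. With $\sigma=|S|/n$, every eigenvalue of $H_S(G_0)_S$ equals $1$ or
$$
(1-\sigma+\sigma\varepsilon^{-1/2})(1-\sigma+\varepsilon\sigma).
$$
This expression is at most $\varepsilon^{-1/2}$. It is concave in $\sigma$ with endpoint values $1$ and $\varepsilon^{1/2}$, so it is at least $\varepsilon^{1/2}$.

2. Since $\nu(\sigma)\ge1$, the matrix $Y$ in (3) fixes $v_S$. On $v_S^\perp$ we have $X=I/2$. Hence $\theta(S)\ge1/2$, and Lemma 3.5 applies. ∎

### 4.3. The exponent 2/5

The last example is a direct sum of two blocks with conflicting scales, a device used in [6, Proposition 3]. Here the second block has two small eigenvalues.

**Theorem 4.3.** *For every integer $N\ge4$ there is a matrix $G\succ0$ of order $n=N^2+N$ with unit diagonal such that, for $\bar L=2\lambda_{\max}(G)$,*
$$
\lambda_{\max}(G)=\frac{N^2+1}2,\qquad\lambda_2(G)\le\frac2{N^3},\qquad\gamma_n(G^{-1})\ge\frac1{12N^2}.
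$$
*Thus both bounds of Theorem 3.6 are attained simultaneously, up to constants.*

*Proof.* Let $a_i=(\cos(\pi i/N),\sin(\pi i/N))^T$ for $0\le i<N$. Since $\frac2N\sum_ia_ia_i^T=I_2$, the matrix $\Pi=(\frac2Na_i^Ta_l)_{i,l}$ is an orthogonal projection of rank two. Put $\varepsilon=N^{-3}$ and
$$
G=G_1\oplus G_2,\qquad G_1=\tfrac12(I+\mathbf 1\mathbf 1^T),\qquad G_2=c\,\big(I-(1-\varepsilon)\Pi\big).
$$
Here $G_1$ has order $N^2$, and $c=(1-2(1-\varepsilon)/N)^{-1}\in[1,2]$. The diagonal and the eigenvalues are as stated, and $\bar L=N^2+1$.

Let $H=G^{-1}$, and split a support $S=S_1\cup S_2$ according to the blocks. Let $d=N-|S_2|$, and put $W=\frac2N\sum a_ia_i^T$, summed over the $d$ omitted indices of the second block. The nonzero eigenvalues of $\Pi_{S_2}$ are eigenvalues of $I_2-W$, and $\operatorname{tr}W=2d/N$.

Modulo $\pi$, the $k$th nearest of the angles $\pi i/N$ to any given angle is at distance at least $(k-1)\pi/(2N)$. Using $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we get
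$$
\lambda_{\min}(W)\ge\frac2N\sum_{k=1}^d\frac{(k-1)^2}{N^2}\ge\frac23(d-1)_+^3\,\varepsilon .
$$
Every nonzero eigenvalue $\sigma$ of $\Pi_{S_2}$ therefore satisfies
$$
\tfrac23(d-1)_+^3\,\varepsilon\le1-\sigma\le2d/N . \tag{15}
$$
The first block of $H_SG_S$ has eigenvalues at most $\kappa(G_1)=N^2+1$. By (14) and (15), the second has eigenvalues at most $1+2dN^2$. Hence $M(S)\le2N^2(d+1)$.

The matrices $X$ and $Y$ in (3) are block diagonal, and their second blocks are functions of $\Pi_{S_2}$. On the first block, and on eigenvectors of $\Pi_{S_2}$ with $\sigma\le1/2$, the matrix $X$ is at least $1/(2\bar L)\ge1/(6N^2)$. On an eigenvector with $\sigma>1/2$, (14) and (15) give
$$
\nu(\sigma)\ge1+\tfrac14(d-1)_+^3\ge(d+1)/3 .
$$
There $Y$ has eigenvalue $\nu(\sigma)/M(S)\ge1/(6N^2)$. Thus $\theta(S)\ge1/(6N^2)$, and Lemma 3.5 finishes the proof. ∎

## 5. Conclusions and perspectives

We have determined, up to absolute constants, the largest gain that one frozen metric can give uniformly over supports. For the extrapolation step the exponent is $1/3$ on sparse supports, and $1/2$ relative to the best diagonal scaling when all supports are allowed. Both are attained by regularized inverses $(A^TA+tI)^{-1}$. The regularization used in [1] to keep the metrics bounded can therefore improve the worst-case rate polynomially over the exact inverse. For the whole iteration, under Assumption B, the exponent is $2/5$ once the smallest eigenvalue is set aside.

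The lower bounds hold for every matrix satisfying the assumptions, while the matching gains are shown on particular matrices. The bounds do not apply to metrics that keep adapting after the support is identified. Theorem 3.6 concerns the one-step factor, and the corresponding question for asymptotic rates is left open. It would also be useful to compute a nearly optimal frozen metric for a given $A$.
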